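# A Tight Lower Bound on the Oracle Calls of Orlin's Algorithm for Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlin's algorithm minimizes a submodular function on $n$ elements with $O(n^5)$ function evaluations. We show that this bound is tight. We construct functions with polynomially bounded integer values on which the extreme bases stored by the algorithm depend on $\Omega(n^5)$ different function values. This holds for every choice of directions and of Carathéodory reductions that the algorithm permits, provided that ties are broken consistently.

## 1 Introduction

Let $f$ be a real function on the subsets of $V=\{1,\dots,n\}$, with $f(\emptyset)=0$. It is *submodular* if

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq V).\tag{1}$$

Submodular function minimization (SFM) asks for a set of least value, given an oracle that evaluates $f$ in time EO. Orlin [12] solved SFM combinatorially in $O(n^5\,\mathrm{EO}+n^6)$ time. We prove that the factor $n^5$ is the true worst case of his algorithm.

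Grötschel, Lovász and Schrijver [5] solved SFM in strongly polynomial time by the ellipsoid method. Combinatorial algorithms followed, due to Schrijver [13], Iwata, Fleischer and Fujishige [7], Iwata [6], Orlin [12], and Iwata and Orlin [8]. Kamiyama [10] recently matched Orlin's time bound with a fully combinatorial algorithm. Cutting plane methods need fewer evaluations [11, 9], and Ene and Nguyen [3] have reached $O(n^2\log n)$.

The known lower bounds are much smaller. Graur, Pollner, Ramaswamy and Weinberg [4] proved that deterministic algorithms need $2n$ evaluations, and Chakrabarty, Graur, Jiang and Sidford [1] raised this to $\Omega(n\log n)$. We know of no earlier lower bound specific to Orlin's algorithm, and of no tight example for the other combinatorial algorithms above.

Orlin's analysis counts $O(n^4)$ columns of an auxiliary matrix and charges $O(n)$ evaluations to each. One might hope to save a factor of $n$ by a sharper potential function, by good use of the choices that the algorithm leaves open, or by reusing function values. We rule out all three. Throughout, we assume that ties between distance functions are broken consistently. We prove the following.

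1. There are instances on which every execution uses $\Omega(n^4)$ different columns.
2. There are instances on which every deterministic implementation that determines the extreme bases it stores makes $\Omega(n^5)$ oracle calls. The implementation may remember all earlier answers and draw any inference from them.
3. The $\Omega(n^5)$ bound also holds if the convex combination may be re-weighted after any iteration. Here we require that it has at most $4n$ terms, and that $o(n^3)$ re-weightings increase the weight of its first term.

The constant in the second result is extremely small, because we pad the ground set to handle arbitrary reduction procedures. The other two results need no such padding. Our functions can be scaled to integers of absolute value at most $n^{32}$. Hence Iwata's earlier scaling algorithm [6] minimizes them with $O(n^4\log n)$ evaluations, and is faster than Orlin's on these instances.

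The construction makes a large set of elements climb through linearly many distance labels. That idea comes from the bad networks of Zadeh [14] and of Cheriyan and Maheshwari [2] for maximum flow algorithms. The new difficulty is that Orlin's algorithm keeps many labelings at once and may redistribute weight among them. We therefore do not trace a particular execution. We show that the current base, together with the rule for ordering the labelings, nearly determines where the labels are.

## 2 Distance Functions and Orlin's Algorithm

We follow the notation of [12]. A *distance function* $d$ assigns a nonnegative integer label to each element. It orders $V$ by increasing label, and by increasing index among equal labels. A *prefix* of $d$ is an initial segment of this order. The extreme base $y_d$ is defined by $y_d(S)=f(S)$ for all prefixes $S$. Vectors and labels are extended to sets by summation.

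A *state* consists of a list $D$ of distance functions, positive weights $\lambda_d$ summing to 1, and the base $x=\sum_d\lambda_dy_d$. Initially $D$ contains only the zero function. The list is sorted by nondecreasing $d(V)$. Consistent tie-breaking means that two functions keep their relative order while both remain in $D$.

Let $D_{\min}(v)=\min_{d\in D}d(v)$. The *primary* function $p(v)$ is the first $d\in D$ with $d(v)=D_{\min}(v)$, and $h(v)$ is its label sum. Raising the label of $v$ in $p(v)$ by 1 gives the *secondary* function $s(v)$. Let $V^0=\{v:x(v)=0\}$. The algorithm repeats three operations.

**Step.** Choose $v^*$ with $x(v^*)>0$. Choose a nonzero $\gamma\ge0$, supported on $V^0+v^*$, such that $\sum_v\gamma(v)(y_{s(v)}-y_{p(v)})$ vanishes on $V^0$. Move weight $\omega(v)=\alpha\gamma(v)$ from $p(v)$ to $s(v)$ for every $v$. Here $\alpha$ is the largest number for which no positive component of $x$ becomes negative and no function gives away more weight than it had. Drop the functions of weight zero.

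**Reduce.** If $|D|\ge3n$, rewrite $x$ as a convex combination of linearly independent vectors $y_d$ with $d\in D$, and drop the other functions.

**Gap test.** If $D_{\min}$ takes a value $j>0$ but not $j-1$, discard the elements above this gap.

The algorithm stops when all members of $D$ have a common prefix $S$ with $x\le0$ on $S$ and $x\ge0$ outside $S$.

An *execution* is any run obeying these rules. In a *relaxed execution*, Reduce may be called after any step and may return any convex representation of $x$ supported on $D$, as long as $|D|\le4n$ throughout. Every execution is a relaxed execution. A *refill* is a call of Reduce that increases the weight of the first function of $D$. A step *uses the column* $(v,d)$ if $p(v)=d$ and $\gamma(v)>0$.

The following facts are contained in [12, Lemma 4 and Theorem 3] and their proofs. They hold equally for relaxed executions.

- In the current state and the next, every label of $v$ equals the current $D_{\min}(v)$ or exceeds it by 1. In particular, $D_{\min}$ never decreases.
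- Zero components of $x$ stay zero, and positive components stay nonnegative.
- While a component stays negative, it does not decrease and its labels remain 0.

A *round* of $v$ is a maximal sequence of consecutive states in which $D_{\min}(v)$ and $h(v)$ are constant. The next lemma is a form of [12, Lemma 6].

**Lemma 1.** *No primary function receives weight in a step. While $D_{\min}(v)$ is fixed, $h(v)$ does not decrease. Each primary of $v$ has been in $D$ since the start of the current round of $v$. It remains $p(v)$ until it leaves $D$, and is never $p(v)$ again.*

**Proof.** Suppose $d=s(u)$ and $d(v)=D_{\min}(v)$. Then $u\ne v$, and $p(u)$ also has label $D_{\min}(v)$ at $v$. Hence $d(V)>h(v)$. All the assertions follow from this and consistent tie-breaking. ♦

Similarly, a function entering $D$ has a larger label sum than the first function. So the first function stays first until it leaves, and at most $4n$ functions with any given label sum are ever first.

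## 3 A Hard Submodular Function

Let $m\ge10$ and $n\ge23m$. Put

$$q=7m+1,\qquad L=9m+1,\qquad B=n^{10},\qquad T=11m(m+1).$$

Note that $T+m+1\le n^2/2$. There are $N=22m+3$ *active* elements:

- a path $t_0,\dots,t_L$, with *hub* $t_0$, *source* $t_L$, and $7m$ *probes* $t_2,\dots,t_q$;
- a set $R$ of $m$ *markers*;
- a set $W$ of $11m$ *movers*;
- the *rungs* $\ell_0,\dots,\ell_m$ of a ladder.

The other $n-N$ elements are *dummies*. We number the elements so that

$$t_L<\dots<t_1<R<t_0<W<\ell_m<\dots<\ell_0<\text{dummies}.$$

The *main arcs* are listed below. Each goes from a smaller index to a larger one.

| Arc | Capacity |
|---|---|
| $(t_i,t_{i-1})$, $q<i\le L$ | $B+n^5$ |
| $(t_i,t_{i-1})$, $2\le i\le q$ | $n^{17}$ |
| $(t_1,t_0)$ | $B+n^2$ |
| $(t_L,r)$, $r\in R$ | $1$ |
| $(t_L,\ell_m)$ | $B$ |
| $(t_0,\ell_0)$ | $B+m$ |
| $(t_0,w)$, $w\in W$ | $n^{23}$ |
| $(w,\ell_i)$, $w\in W$, $0\le i\le m$ | $1$ |
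| $(\ell_i,\ell_{i-1})$, $1\le i\le m$ | $B+n^2$ |

For every pair $u<v$ of active elements we also add a *thin arc* $(u,v)$ of capacity $n^{-8}$.

Let $b(t_L)=2B+m+T$ and $b(\ell_0)=-b(t_L)-1$. Let $b$ be $-1$ on the dummies and 0 elsewhere. Writing $c$ for capacity and brackets for indicators, define

$$f(S)=b(S)+\sum_{\text{arcs }(u,v)}c(u,v)\,[v\in S,\ u\notin S]+(m+1)\,[t_0\in S,\ R\not\subseteq S].\tag{2}$$

The sum is a cut function, and the last indicator equals $[t_0\in S]-[R+t_0\subseteq S]$. Thus $f$ is submodular. Also $|f|\le n^{24}$, and $n^8f$ is integer valued.

The parts have the following roles. The ladder makes the movers climb through $m$ levels. The markers keep every weight below $1/m$, so that each level needs $\Omega(m^2)$ different first functions or refills. The probes give each of these first functions $\Omega(m)$ secondaries, which together have $\Omega(m^2)$ new prefixes.

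We say that $d$ *passes* the arc $(u,v)$ if $d(u)>d(v)$, that is, if $v$ precedes $u$. The base $y_d$ is obtained from $b$ by two kinds of transfer. Each passed arc sends its capacity from its tail to its head. In addition, if the last element of $R+t_0$ is a marker, that marker sends $m+1$ to the hub.

From now on we fix a relaxed execution on $f$. Initially $x=b$. Therefore $x$ is always $-1$ on the dummies and 0 on the active elements other than $t_L$ and $\ell_0$. Moreover, $x(\ell_0)=-1-x(t_L)<0$. We measure progress by

$$\tau=T-x(t_L).$$

This quantity never decreases, and Reduce does not change it.

**Lemma 2 (No Early Stop).** *While $\tau<T$, the algorithm neither stops nor finds a gap. It eventually reaches $\tau=T$.*

**Proof.** Suppose it stops or finds a gap while $x(t_L)>0$. Then there is a nonempty set $U$ of active elements, with $\ell_0\notin U$, whose complement is a prefix of every $d\in D$. Hence

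$$x(U)=f(V)-f(V\setminus U)\le b(U)-\kappa(U).$$

Here $\kappa(U)$ is the capacity leaving $U$ after we replace the last term of (2) by unit arcs $(r,t_0)$ for $r\in R$.

If $t_L\notin U$, then $x(U)=b(U)=0$. But the thin arcs to $\ell_0$ give $\kappa(U)>0$, a contradiction.

If $t_L\in U$, consider the following flow. The source sends $B$ to $\ell_m$, one unit through each marker to the hub, and $B+T$ along the path. The hub sends $B+m$ to $\ell_0$ and $m+1$ to each mover. Each mover sends one unit to each rung, and the ladder carries what it receives to $\ell_0$. This flow is feasible and has value $b(t_L)$. So $\kappa(U)\ge b(U)$ and $x(t_L)=x(U)\le0$, again a contradiction.

Since there is no gap, the labels are at most $n$. Every step that leaves $\tau<T$ removes a primary from $D$. By Lemma 1, this can happen only finitely often. ♦

We follow the execution up to the step that makes $\tau=T$.

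## 4 Flows and the Ladder

Regard $\lambda$ as a probability distribution on $D$. For a main arc, let

$$\varphi(u,v)=c(u,v)\Pr[d(u)>d(v)].$$

The arc is *saturated* if every $d\in D$ passes it. Put $F_w=\sum_i\varphi(w,\ell_i)$ and $F=\sum_{w\in W}F_w\le T$.

The thin arcs have total capacity at most $\eta=n^{-6}$. We write $a\approx a'$ for $|a-a'|\le\eta$. Summing $x$ over suitable sets gives

$$\tau+2B+m\approx\varphi(t_0,\ell_0)+\varphi(t_L,\ell_m)+F,\tag{3}$$

$$\varphi(t_0,w)\approx F_w,\tag{4}$$

$$\varphi(t_i,t_{i-1})\approx\varphi(t_0,\ell_0)+F-\sum_{r\in R}\varphi(t_L,r),\tag{5}$$

$$\varphi(\ell_i,\ell_{i-1})\approx\varphi(t_L,\ell_m)+\sum_{w\in W}\sum_{j\ge i}\varphi(w,\ell_j),\tag{6}$$

$$\varphi(t_L,r)\approx(m+1)\Pr[r\text{ is last in }R+t_0].\tag{7}$$

The sets are, in order, all the rungs, $\{w\}$, $\{t_0,\dots,t_{i-1}\}\cup R\cup W$, $\{\ell_i,\dots,\ell_m\}$, and $\{r\}$. By (4), the arcs from the hub to the movers carry at most $n^2$ in total. Consequently

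$$\Pr[d(t_0)\le d(w)\text{ for all }w\in W]\ge1-n^{-21}.\tag{8}$$

**Lemma 3 (The Ladder).** *Suppose $\varphi(t_0,\ell_0)\ge B+m-\eta$. Then:*

1. *Every path arc carries between $B-1$ and $B+n^2/2$.*
2. *$D_{\min}(t_L)\ge2m-1$, and $(t_L,\ell_m)$ is saturated.*
3. *$D_{\min}(\ell_i)=i-1$ for $i\ge1$. With probability at least $1-n^{-7}$, $d(\ell_i)=i$ for all $i$.*

**Proof.** Part 1 follows from (5). Each of the $2m$ path arcs with $i>q$ therefore fails to be passed with probability at most $n^{-5}$. Some function passes them all and has $d(t_L)\ge2m$. Thus $D_{\min}(t_L)\ge2m-1$.

By (6), no ladder arc is saturated. So for each $i\ge1$ some function has $d(\ell_i)\le d(\ell_{i-1})$. Starting from $d(\ell_0)=0$, induction shows that $D_{\min}(\ell_i)\le i-1$ and that all labels of $\ell_i$ are at most $i$. Hence $(t_L,\ell_m)$ is saturated.

By (6) again, each ladder arc carries at least $B-1$, and fails to be passed with probability at most $2n^{-8}$. With probability at least $1-n^{-7}$ all are passed, which forces $d(\ell_i)=i$ for all $i$. This also gives $D_{\min}(\ell_i)\ge i-1$. ♦

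**Lemma 4.** *Suppose $D_{\min}(t_0)=k\ge1$. Then $(t_0,\ell_0)$ is saturated, Lemma 3 applies, and $\tau\approx F$. Each mover $w$ satisfies the following.*

1. *$D_{\min}(w)\in\{k-1,k\}$.*
2. *If $k\le m$ and all labels of $w$ are at most $k$, then $F_w\le k+n^{-7}$.*
3. *A step from this state increases $F_w$ by at most $2\omega(w)$.*

**Proof.** The arc $(t_0,\ell_0)$ is saturated because $\ell_0$ has label 0. Now (3) gives $\tau\approx F$.

By (8), some function has $d(w)\ge k$, and $F_w\ge1/2$. By (4), some function has $d(w)<d(t_0)\le k+1$. This proves Part 1.

A mover with label at most $k$ can pass only its arcs to $\ell_0,\dots,\ell_k$, and passes the last of these only if $d(\ell_k)<k$. This proves Part 2.

Only raising $w$ can cause an arc out of $w$ to become passed, and at most two rungs share a label. This proves Part 3. ♦

For $1\le k\le m$, *stage $k$* consists of the states with

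$$D_{\min}(t_0)=k\qquad\text{and}\qquad\tau\le11mk+m.$$

These states are consecutive. A *working step* of stage $k$ is a step that starts from such a state with $\tau\ge11mk+1$.

**Lemma 5 (Every Stage Occurs).** *Each stage $k$ is nonempty, and in its first state no mover has label $k+1$. Its working steps increase $\tau$ by at least $m-4$ in total.*

**Proof.** When $\tau=T$, (3) gives $\varphi(t_0,\ell_0)\ge B+m-\eta$ and $F\ge T-\eta$. Fix a mover $w$. By Lemma 3, some function has $d(w)>d(\ell_m)=m$, so $D_{\min}(w)\ge m$. By (4), some function has $d(t_0)>d(w)$. Thus the final value of $D_{\min}(t_0)$ is at least $m$.

It follows that there is a first state with $D_{\min}(t_0)=k$. In it, all labels of the hub equal $k$. Since $\varphi(t_0,w)>0$, every mover has $D_{\min}(w)\le k-1$, and so has labels at most $k$. Lemma 4 gives $\tau\le11m(k+n^{-7})+\eta<11mk+1$.

In any state with $D_{\min}(t_0)>k$, (8) gives $F\ge11m(k+1)(1-n^{-21})$, and hence $\tau>11mk+m$. The final value $T$ also exceeds $11mk+m$. So the stage lasts until $\tau$ exceeds this number.

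By Lemma 4, each step of the stage increases $\tau$ by at most $2+2\eta\le3$. The working steps therefore take $\tau$ from below $11mk+4$ to above $11mk+m$. ♦

## 5 Regular Distance Functions

Fix a stage $k$. The table defines a function $d_k$ and the *regular* functions of the stage.

| Element | Label in $d_k$ | Label in a regular function |
|---|---|---|
| $\ell_0$ and dummies | $0$ | $0$ |
| $\ell_i$, $i\ge1$ | $i-1$ | $i$ |
| markers and movers | $k$ | $k$ or $k+1$ |
| $t_0$ | $k$ | $k$ |
| $t_1$ | $k$ | $k+1$ |
| probes | $k+1$ | $k+1$ |
| $t_{q+i}$, $1\le i\le2m$ | $k+i$ | $k+i+1$ |

A state of the stage is *tame* if no function in $D$ gives label $k+1$ to all the movers. We first describe the tame states, and then show that there are no others.

**Lemma 6.** *In a tame state of stage $k$:*

1. *$D_{\min}(u)=d_k(u)$ for all $u\notin W$.*
2. *$\Pr[d(t_0)=k+1]\le n^{-21}$, and $\Pr[d\text{ is not regular}]\le n^{-4}$.*
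3. *The arcs $(t_L,r)$ are saturated, and $\lambda_d\le1/m$ for every $d\in D$.*
4. *Some regular $d^*\in D$ gives label $k+1$ to at most $2m$ movers. It satisfies $d^*(V)\le d_k(V)+6m+1$.*

**Proof.** The rungs are covered by Lemma 3. Every function has a mover of label at most $k$. In the event of (8), therefore, the hub has label $k$ and all movers have label $k$ or $k+1$. In particular, $\Pr[d(t_0)=k+1]\le n^{-21}$. We now move up the path, using Part 1 of Lemma 3.

*The element $t_1$.* The arc $(t_1,t_0)$ fails to be passed with probability between $n^{-8}/4$ and $2n^{-8}$. Since this exceeds $n^{-21}$, some function has $d(t_1)\le d(t_0)=k$. Every function that passes the arc has $d(t_1)\ge k+1$. So $D_{\min}(t_1)=k$ and $\Pr[d(t_1)=k]\le2n^{-8}$.

*The probes.* Each path arc leaving a probe is passed with probability between $n^{-7}/2$ and $2n^{-7}$. Since this exceeds $2n^{-8}$, some function has $d(t_2)>d(t_1)=k+1$. Thus $D_{\min}(t_2)\ge k+1$. Each of these arcs is passed by some function, so induction gives the same bound for all probes. With probability at least $1-n^{-6}$, none of the $7m$ arcs is passed. In that event every probe has label at most $d(t_1)$, and hence exactly $k+1$.

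*The rest of the path.* Each remaining arc fails to be passed with probability between $n^{-5}/2$ and $n^{-5}$. Since this exceeds $n^{-6}$, some function has $d(t_{q+1})\le d(t_q)=k+1$. None of these arcs is saturated, so induction gives $D_{\min}(t_{q+i})\le k+i$. A function that passes them all has $d(t_{q+i})=k+i+1$ for all $i$. Such functions have probability at least $1-2mn^{-5}$, and so $D_{\min}(t_{q+i})=k+i$.

*The markers.* By (7), each marker is last in $R+t_0$ with probability at most $(1+\eta)/(m+1)$. So the hub is last with probability at least $1/n$. Hence some function has the hub last with label $k$, and gives every marker a label at most $k$.

All marker labels are therefore at most $k+1<2m-1$, and the arcs $(t_L,r)$ are saturated. By (7), each element of $R+t_0$ is last with probability within $\eta$ of $1/(m+1)$. This gives $\lambda_d\le1/m$. A marker that is last has a larger label than the hub, so $D_{\min}(r)=k$.

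The probability of not being regular is at most

$$n^{-7}+n^{-21}+2n^{-8}+n^{-6}+2mn^{-5}\le n^{-4}.$$

This completes Parts 1–3.

In a regular function, a mover $w$ passes exactly $d(w)$ main arcs to rungs. If every regular member of $D$ had more than $2m$ movers of label $k+1$, then

$$F\ge(1-n^{-4})(11mk+2m)>11mk+m+1,$$

contrary to $F\approx\tau$. So $d^*$ exists. It exceeds $d_k$ on $m$ rungs, $2m+1$ path elements, at most $m$ markers, and at most $2m$ movers. ♦

**Lemma 7.** *Every state of stage $k$ is tame.*

**Proof.** We trace functions back through the states. A function that was present in the preceding state is its own ancestor there. Any other function is $s(v)$ for some $v$, and we take $p(v)$ as its ancestor. The labels of an ancestor are no larger than those of its descendant.

The first state of the stage is tame by Lemma 5, and Reduce preserves tameness. Consider the first step that produces a state of the stage that is not tame. Let $d$ be a resulting function with all movers at $k+1$. Take $d^*$ from Lemma 6 in the state before this step, and let $W'=\{w\in W:d^*(w)=k\}$. Then $|W'|\ge9m$.

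By Lemma 5, each member of $W'$ is raised from $k$ to $k+1$ during the stage in the ancestry of $d$. Let $w$ be the last of them to be raised, and let $d'=p(w)$ at that time. Then $D_{\min}(w)=k$, and the ancestor of $d^*$ at that time has label $k$ at $w$. By the choice of primaries,

$$d'(V)\le d^*(V)\le d_k(V)+6m+1.$$

On the other hand, $d'$ has at least $9m-1$ movers at $k+1$. The remaining movers have labels at least $k-1$ by Lemma 4. Outside $W$ we have $d'\ge d_k$ by Lemma 6. Hence $d'(V)\ge d_k(V)+7m-2$, a contradiction since $m\ge10$. ♦

**Lemma 8.** *At the start of each working step of stage $k$, $D_{\min}=d_k$.*

**Proof.** Only the movers remain to be considered. Since $F\ge11mk+1-\eta$, some mover $v$ has $F_v\ge k+1/n$. By Lemma 4 it has label $k+1$ in some function, so $D_{\min}(v)=k$.

Suppose a mover $w$ has $D_{\min}(w)=k-1$. Then $d(w)\le k\le d(v)$ for all $d\in D$, so $\varphi(t_0,w)\ge\varphi(t_0,v)$. By (4), $F_w\ge F_v-2\eta>k+n^{-7}$. This contradicts Lemma 4. ♦

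## 6 Procedure Reduce and How Often It Is Called

Repeated refills could let one first function do the work of many. In an ordinary execution, however, $D$ must grow to size $3n$ before each call of Reduce. After the call $|D|\le N$, since the vectors $y_d$ lie in an affine space of dimension $N-1$. We show that this growth cannot be repeated often when $n/N$ is large.

**Lemma 9.** *In an execution on $f$, a period in which $D_{\min}$ is constant contains at most $1+2N^2/\log_2(n/N)$ calls of Reduce.*

**Proof.** During the period, $h(v)-D_{\min}(V)$ lies in $\{0,\dots,N-1\}$. So the active elements have at most $N^2$ rounds in all.

An *epoch* consists of the states between two consecutive calls. A round is *old* in an epoch if it contains the epoch's first state, and *new* if it begins later in the epoch. For a given epoch, let $a$ count the changes of primary within its old rounds, and let $e$ count its new rounds.

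The old rounds use at most $N+a$ columns in the epoch. Thus at most $2N+a$ functions are present at its start or are supplied by old rounds. Now add the functions supplied by the new rounds, taking these rounds in order of their starting times. By Lemma 1, all primaries of a round are in $D$ when it starts, so they have already been counted. Each of them supplies one secondary in that round. Each new round therefore at most doubles the count, and

$$3n\le(2N+a)2^e\le2N\cdot2^{a/N+e}.$$

So $a/N+e\ge\log_2(n/N)$ in every epoch.

The sum of $e$ over all epochs is at most $N^2$. Once a round is old in some epoch, its remaining primaries are among the at most $N$ functions present at the start of that epoch, and none recurs. So the sum of $a/N$ is also at most $N^2$. There are thus at most $2N^2/\log_2(n/N)$ epochs. ♦

## 7 Proof of the Lower Bound

An *implementation* is a deterministic procedure that, given an oracle for an arbitrary submodular function, carries out a relaxed execution and determines $y_d$ for every $d$ that enters $D$. We place no limit on its memory or its computation.

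**Theorem 1.** *Let $m\ge10$ and $n\ge23m$, let $f$ be given by (2), and assume that ties are broken consistently.*

1. *Every execution on $f$ uses at least $7m^4/8$ different columns.*
2. *An implementation that makes at most $m^3/8$ refills on $f$ makes at least $3m^5$ oracle calls.*
3. *If $n\ge2^{10000}\cdot23m$, then every implementation that carries out an ordinary execution on $f$ makes at least $3m^5$ oracle calls.*

Taking $m$ as large as each part permits gives the three results of the introduction. We need two more lemmas. The first shows that progress requires work by every probe and consumes weight of the first function.

**Lemma 10.** *Consider a working step of stage $k$. Let $g$ be the first function of $D$, let $\mu$ be the weight that leaves $g$, and write the increase of $\tau$ as $\delta+n^{-5}$. Then:*

1. *$\delta\le n^{17}\omega(t)$ for every probe $t$.*
2. *$\delta\le n^{17}\mu$.*
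3. *If $g(t_0)=k$, then $\delta\le2\mu$.*

**Proof.** Let $\Delta F$ be the increase of $F$. Since $\tau\approx F$ before and after the step, $\delta\le\Delta F+2\eta-n\eta$.

The marker labels are at most $k+1$ in both states, so the arcs $(t_L,r)$ are saturated in both. By (5), the flow on each path arc increases by at least $\Delta F-2\eta\ge\delta$. On the path arc leaving a probe $t$, it increases by at most $n^{17}\omega(t)$. This proves Part 1.

By Lemmas 6–8, $g\ge d_k$ and $g(V)\le d_k(V)+6m+1$. There are $7m$ probes, so some probe $t$ has $g(t)=D_{\min}(t)$. Then $p(t)=g$ and $\omega(t)\le\mu$, which proves Part 2.

Suppose $g(t_0)=k$, so that $p(t_0)=g$. If a mover $w$ has $g(w)=k$, then $p(w)=g$, and $F_w$ increases by at most $2\omega(w)$. These movers contribute at most $2\mu$ to $\Delta F$.

If $g(w)=k+1$, then raising the hub in $g$ does not pass $(t_0,w)$. So $\varphi(t_0,w)$ does not increase, and by (4), $F_w$ increases by at most $2\eta$. Altogether $\Delta F\le2\mu+22m\eta$. Part 3 follows because $22m+2\le n$. ♦

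Call a regular function *expanded* if it is first in a working step with $\delta>0$. Such a function is then the primary of all $7m$ probes. By Lemma 10, all their secondaries receive positive weight. Let $Z_k$ be the number of expanded functions of stage $k$, and let $X_k$ be the number of refills between its first and last working steps.

**Lemma 11.** *$Z_k+X_k\ge m^2/4$.*

**Proof.** We may assume $X_k<m^2/4$. Each working step leaves $\tau\le11m^2+m+3<T$, and so removes a primary of an active element. By Lemmas 1 and 8, these steps start in at most $N^2$ rounds of active elements, each with at most $4n$ primaries. There are thus at most $4n^3$ working steps. By Lemma 5,

$$\sum\delta\ge m-4-4n^{-2}.$$

Divide the working steps into *spells*, which are maximal runs with the same first function $g$ and no refill in between. The weight of $g$ never increases within a spell. Hence the sum of $\mu$ over the spell is at most the value of $\lambda_g$ at its start. The first functions have at most $N$ different label sums, so there are at most $4nN+X_k\le5n^2$ spells.

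Lemmas 6 and 10 bound the sum of $\delta$ over a spell:

- If $g(t_0)=k+1$, it is at most $n^{17}n^{-21}=n^{-4}$.
- If $g(t_0)=k$ and $g$ is not regular, it is at most $2n^{-4}$.
- If $g$ is regular, it is at most $2/m$.

The first two kinds contribute at most $10n^{-2}$ in all, so the regular spells contribute at least $m-5$. At least $m(m-5)/2\ge m^2/4$ regular spells therefore contain a step with $\delta>0$. Each is either the first such spell of an expanded function or begins just after a refill. ♦

**Proof of Theorem 1.** Let $Z=\sum_kZ_k$. Regular functions of different stages are different, so $Z$ counts distinct functions. By Lemma 11,

$$Z+\sum_kX_k\ge m^3/4.\tag{9}$$

*Columns.* If $Z\ge m^3/8$, the probes use at least $7m^4/8$ columns. Otherwise Reduce is called more than $m^3/8$ times. Before each call, and after the preceding call if there is one, $D$ grows from at most $N$ functions to at least $3n$. This uses at least $3n-N$ different columns. By Lemma 1, at most one of them for each active element was used earlier. So each call accounts for at least $3n-2N\ge23m$ new columns. This proves Part 1.

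*Prefixes.* Let $g$ be expanded in stage $k$, and let $2\le j<i\le q$. The function obtained by raising $t_i$ in $g$ enters $D$. In its order, the other probes come first among the elements of label $k+1$. Its prefix ending at $t_j$ is therefore

$$S(g,i,j)=\{u:g(u)\le k\}\ \cup\ \bigl(\{t_j,\dots,t_q\}\setminus\{t_i\}\bigr).$$

The active elements of this set determine $(g,i,j)$. Its rungs determine $k$, and its markers and movers then determine $g$. The least subscript of a probe in the set is $j$, and $t_i$ is the only missing probe with a larger subscript. We obtain

$$\binom{7m}{2}Z\ge24m^2Z$$

prefixes with pairwise different sets of active elements.

*Oracle calls.* Let $A$ be the set of active elements, and let $S$ be one of these prefixes. Suppose the implementation never queries a set $X$ with $X\cap A=S\cap A$. Add $n^{-8}$ to $f(X)$ for all such $X$.

The new function is still submodular. Indeed, $f$ is a function on the subsets of $A$ plus a modular function on the dummies. For distinct $u,v\in A\setminus X$, the thin arcs ensure

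$$f(X+u)+f(X+v)-f(X)-f(X+u+v)\ge n^{-8},$$

and the modification changes at most one of these four terms.

The implementation receives the same answers for both functions, so it computes the same bases. This is impossible, since one of these bases must satisfy $y_d(S)=f(S)$. It therefore makes at least $24m^2Z$ oracle calls.

Under the hypothesis of Part 2, (9) gives $Z\ge m^3/8$. Under the hypothesis of Part 3, Lemmas 8 and 9 give

$$X_k\le1+\frac{2(23m)^2}{10000}\le\frac{m^2}{8}$$

for every $k$, and again $Z\ge m^3/8$. In both cases there are at least $3m^5$ oracle calls. ♦

Together with the upper bounds of [12], Theorem 1 shows that Orlin's algorithm, with consistent tie-breaking, uses $\Theta(n^4)$ columns and $\Theta(n^5)$ evaluations in the worst case. We have not proved that $n^6$ arithmetic operations are necessary, since faster linear algebra may lower the cost of a column. The theorem also does not cover variants that choose primaries by another rule, or that change the schedule of Reduce and make $\Omega(n^3)$ refills.
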